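# Convex Semi-Infinite Programming: Explicit Optimality Criteria with Sharp Bounds on the Number of Essential Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex Semi-Infinite Programming (SIP) problems in $n$ variables without constraint qualifications. Suppose first that the index set is a finite union of compact intervals, the constraint function is real analytic and the objective is differentiable. A derivative of the constraint with respect to the index is called essential if it restricts the directions left free by the derivatives of lower order.

We prove that a feasible point is optimal if and only if a chain of at most $n+1$ multiplier equations holds. The chain uses at most $n$ active indices, and at most $n+1-j$ essential derivatives at the $j$-th index. It does not use immobility orders. Thus $n(n+1)/2$ essential derivatives certify optimality. If the objective is analytic too, then $\lfloor(4n+3)^2/24\rfloor$ certify unique optimality. Both numbers are sharp for every $n$, already for linear constraints on an interval.

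The same bounds hold for arbitrary index sets and arbitrary finite convex functions, with derivatives replaced by the terms of asymptotic expansions of subgradients.

**Key words:** semi-infinite programming, optimality criterion, immobility order, the Slater condition, Helly-type theorem

## 1 Introduction

A convex SIP problem asks for the minimum of a convex function $c(x)$, $x\in\mathbb R^n$, under convex constraints $f(x,t)\le0$, $t\in T$. For continuous constraints on a compact set $T$ that satisfy the Slater condition, optimality can be certified by the gradients of at most $n$ active constraints. Without this condition, derivatives $f^{(s)}=\partial^sf/\partial t^s$ may be needed as well.

For an interval $T$, Kostyukova and Tchemisova [12] expressed this through immobility orders [15]. The immobility order $q(t)\ge-1$ is the largest integer such that $f^{(s)}(\cdot,t)$ vanishes on the feasible set for all $s\le q(t)$. For nonlinear constraints they obtained separate necessary and sufficient conditions [12, Theorems 3.3–3.5]. For linear constraints they obtained a criterion [12, Theorem 3.6]: a feasible $x^0$ is optimal if and only if, for finitely many active indices $t_j$ with $q_j=q(t_j)$,

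$$\nabla c(x^0)+\sum_j\Big(\sum_{s=0}^{q_j}\lambda_{js}\nabla_xf^{(s)}(x^0,t_j)+\mu_j\nabla_xf^{(q_j+1)}(x^0,t_j)\Big)=0, \tag{1.1}$$

where $\mu_j\ge0$ and $\mu_jf^{(q_j+1)}(x^0,t_j)=0$. Later work extended the approach to multidimensional index sets [13, 14] and to faithfully convex constraints [11].

Equation (1.1) proves optimality only after the numbers $q_j$ have been established. They depend on the whole feasible set and may be arbitrarily large. This raises the question of how many derivatives a *complete* proof of optimality needs.

We answer this question for essential derivatives (Definition 2.4). For analytic convex constraints on an interval, the numbers needed at the different indices always fit under the staircase $n,n-1,\dots,1$, and there are linear problems that need the whole staircase. For unique optimality the exact total is $\lfloor(4n+3)^2/24\rfloor$. These counts and their sharpness are the contribution of the paper. The chain form of the certificates comes from facial reduction [5, 16].

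Section 2 introduces the notions in which the criteria are stated. Section 3 proves the bounds, first for intervals and then for arbitrary index sets, and shows that they are sharp. Section 4 relates the results to earlier conditions, and Section 5 concludes.

## 2 Ladders, Multiplier Chains and Essential Derivatives

Consider the problem

$$c(x)\longrightarrow\min,\qquad\text{s.t. } f(x,t)\le0,\quad t\in T, \tag{2.1}$$

where $c$ and all $f(\cdot,t)$ are finite convex functions on $\mathbb R^n$, $n\ge1$. Let $X$ be the feasible set. Fix $x^0\in X$ and put

$$D(x^0)=\{d:\ x^0+rd\in X\text{ for some }r>0\}.$$

The point $x^0$ is optimal if and only if some $g\in\partial c(x^0)$ satisfies $g'd\ge0$ on $D(x^0)$. A prime denotes transposition, and $P_W$ is the orthogonal projection on a subspace $W$.

**Definition 2.1** A *ladder* $\Lambda$ of length $\ell\ge0$ consists of subspaces $\mathbb R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_\ell$ and vectors $a_i\in V_i^\perp$, $i=1,\dots,\ell$, which may be zero. The pair $(a_i,V_i)$ is its $i$-th *step*. Its cone is

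$$C(\Lambda)=V_\ell\cup\bigcup_{i=1}^{\ell}\{d\in V_{i-1}:\ a_i'd<0\}.$$

An *initial segment* of $\Lambda$ keeps only some first steps, and its cone contains $C(\Lambda)$. For $\ell\ge1$, let $\Lambda^-$ be obtained by deleting the last step. Then

$$C(\Lambda^-)\setminus C(\Lambda)\subset V_{\ell-1},\qquad\dim V_{\ell-1}\le n+1-\ell. \tag{2.2}$$

We say that $\Lambda$ is *exhausted* on a subspace $W$ if $W\subset V_\ell$. Otherwise, the first step with $W\not\subset V_i$ is the *leading step* on $W$, written $(a(\Lambda,W),V(\Lambda,W))$. For $d\in W$ the definitions give

$$\begin{aligned}&d\in C(\Lambda)\ \Rightarrow\ a(\Lambda,W)'d\le0,\ \text{ with equality only if }d\in V(\Lambda,W);\\&a(\Lambda,W)'d<0\ \Rightarrow\ d\in C(\Lambda)\setminus V_\ell.\end{aligned} \tag{2.3}$$

**Lemma 2.1** *The set $C(\Lambda)$ is a convex cone. If a combination of vectors from $C(\Lambda)$ with positive coefficients lies in $V_\ell$, then all these vectors lie in $V_\ell$.*

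*Proof.* Let $W$ be the span of the vectors. If $\Lambda$ is exhausted on $W$, both claims are clear. Otherwise one of the vectors is outside $V(\Lambda,W)$, and (2.3) places the combination in $C(\Lambda)\setminus V_\ell$. ∎

**Definition 2.2** A *multiplier chain* for ladders $\Lambda_1,\dots,\Lambda_p$ is a sequence of subspaces $\mathbb R^n=W_0\supsetneq\dots\supsetneq W_r$ with the following property. For each $k<r$ there are $\mu_{kj}\ge0$, not all zero, such that

$$\sum_j\mu_{kj}\,a(\Lambda_j,W_k)\in W_k^\perp,\qquad W_{k+1}=W_k\cap\bigcap_{j:\,\mu_{kj}>0}V(\Lambda_j,W_k). \tag{2.4}$$

The chain *supports* $g\in\mathbb R^n$ if, in addition,

$$g+\sum_j\mu_{rj}\,a(\Lambda_j,W_r)\in W_r^\perp\quad\text{for some }\mu_{rj}\ge0. \tag{2.5}$$

In each equation, $j$ runs over the ladders that are not exhausted on the subspace concerned.

Clearly $r\le n$. By (2.3) and induction on $k$,

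$$\bigcap_jC(\Lambda_j)\subset W_r,\qquad\text{and (2.5) implies }g'd\ge0\text{ on }\bigcap_jC(\Lambda_j). \tag{2.6}$$

**Definition 2.3** A family $\mathcal L$ of ladders *describes* a cone $D$ if $D\subset C(\Lambda)$ for all $\Lambda\in\mathcal L$, and for every subspace $W$ there is a compact, possibly empty, set $A_W\subset W$ such that:

1. each element of $A_W$ is a positive multiple of $P_Wa(\Lambda,W)$ for some $\Lambda\in\mathcal L$;
2. each $d\in W$ with $a'd<0$ for all $a\in A_W$ belongs to $D$.

A finite family describes the intersection of its cones. Indeed, take for $A_W$ all the projected leading vectors.

**Lemma 2.2** *Let $\mathcal L$ describe $D$. If $g'd\ge0$ on $D$, then finitely many members of $\mathcal L$ have a multiplier chain that supports $g$. If $D=\{0\}$, then finitely many members have a chain with $W_r=\{0\}$.*

*Proof.* Start from $W_0=\mathbb R^n$. Whenever $0\in\operatorname{conv}A_{W_k}$, property 1 gives a relation (2.4) and hence a smaller subspace. We therefore reach $W=W_r$ with $0\notin\operatorname{conv}A_W$.

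The set $\{d\in W:\ a'd<0\ \forall a\in A_W\}$ is then nonempty, open in $W$ and contained in $D$. If $D=\{0\}$, this forces $W=\{0\}$.

If $g'd\ge0$ on $D$, the same inequality holds on the closure of this set, which is $\{d\in W:\ a'd\le0\ \forall a\in A_W\}$. The convex cone generated by $A_W$ is closed, since $A_W$ is compact and $0\notin\operatorname{conv}A_W$. Hence this cone contains $-P_Wg$, which is (2.5). ∎

We now attach a ladder to each index, under the following hypothesis.

**Assumption 2.1** The set $T\subset\mathbb R$ is a finite union of disjoint nondegenerate compact intervals, $f$ is real analytic near $\mathbb R^n\times T$, and $c$ is differentiable.

The active set may be infinite, and endpoints may be immobile.

Fix $t\in T$. Put $F(x,\tau)=f(x,t+\tau)$, or $F(x,\tau)=f(x,t-\tau)$ if $t$ is a right endpoint, and write $F(x,\tau)=\sum_sf_s(x)\tau^s$. Let $k\in\{0,1,\dots,\infty\}$ be the order of the zero of $F(x^0,\cdot)$ at $\tau=0$. For finite $s\le k$ put

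$$U_s=\{d:\ f_i(x^0+rd)=0\ \text{ for all }r\in\mathbb R,\ i<s\}.$$

Each $U_s$ is a subspace. Indeed, let $d,e\in U_s$ and $z=r(d+e)$. Convexity gives

$$F(x^0\pm z,\tau)\le\tfrac12F(x^0\pm2rd,\tau)+\tfrac12F(x^0\pm2re,\tau)=O(\tau^s),$$

and also $F(x^0+z,\tau)\ge2F(x^0,\tau)-F(x^0-z,\tau)$. Thus $F(x^0+z,\tau)=O(\tau^s)$.

On $x^0+U_s$ the function $f_s=\lim_{\tau\downarrow0}F/\tau^s$ is convex and analytic. For $s<k$, the subspace $U_{s+1}$ consists of its directions of constancy there.

**Definition 2.4** An order $s<k$, and the corresponding derivative, are *essential* at $t$ if $U_{s+1}\ne U_s$. Let $s_1<\dots<s_\ell$ be the essential orders. The ladder $\Lambda_t$ has the steps

$$V_i=U_{s_i+1},\qquad a_i=\begin{cases}0,&\text{if $t$ is interior and $s_i$ is odd},\\ \nabla f_{s_i}(x^0),&\text{otherwise}.\end{cases}$$

For linear constraints, $s<k$ is essential exactly when $\nabla f_s$ is not a linear combination of $\nabla f_0,\dots,\nabla f_{s-1}$. An inactive index has a ladder of length zero.

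**Lemma 2.3** *Under Assumption 2.1, $D(x^0)=\bigcap_{t\in T}C(\Lambda_t)$, and the family $\{\Lambda_t\}$ describes $D(x^0)$.*

*Proof.* Let $x^0+z\in X$ and $z\in U_s\setminus U_{s+1}$. The function $h(r)=f_s(x^0+rz)$ is convex, analytic and not identically zero, and $h(0)=0$. Feasibility gives $h\le0$ on $[0,1]$. If $t$ were interior and $s$ odd, feasibility would also give $h\ge0$ there, which is impossible. Moreover $h'(0)<0$, since otherwise convexity gives $h\ge0$. Hence $D(x^0)\subset C(\Lambda_t)$.

Conversely, let $d\in C(\Lambda_t)$. For small $r>0$, either $F(x^0+rd,\cdot)\equiv0$, or its first nonzero Taylor coefficient is negative and, for interior $t$, has even order. (If $d\in V_\ell$ and $k<\infty$, this coefficient is $f_k(x^0+rd)$, which is close to $f_k(x^0)<0$.) So $x^0+rd$ satisfies the constraints near $t$. By convexity, the same holds on the same neighbourhood for all smaller $r$. Compactness of $T$ now gives $\bigcap_tC(\Lambda_t)\subset D(x^0)$.

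It remains to construct $A_W$. By the equality just proved, it suffices to include a positive multiple of every projected leading vector. The set $\{0\}$ also works if some leading vector is zero. We treat each interval $I$ of $T$ separately.

If $f(x^0,\cdot)\not\equiv0$ on $I$, only finitely many indices of $I$ are active, and a finite set will do. If $f(x^0+d,t)\equiv0$ on $W\times I$, all ladders of $I$ are exhausted on $W$.

In the remaining case, let $m(t)$ be the least order of a zero at $t$ among the functions $f(x^0+d,\cdot)$, $d\in W$. It is finite, it is positive at only finitely many points, and it is the order of the leading step of $\Lambda_t$ on $W$. If it is odd at an interior point, that leading vector is zero. Otherwise the map

$$t\mapsto P_W\nabla_xf(x^0,t)\Big/\prod_{u\in I}|t-u|^{m(u)}$$

extends continuously to $I$. Its values are positive multiples of the projected leading vectors, and its image is compact. ∎

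## 3 Explicit Optimality Conditions

### 3.1 The number of steps in a certificate

The next lemma contains the main point of the paper. Ladders of length zero impose nothing and are discarded.

**Lemma 3.1** *Let a finite family of ladders be given.*

*(a) Suppose $g'd\ge0$ on the intersection of their cones. Then the ladders can be replaced by initial segments so that this remains true and, after renumbering, the lengths satisfy*

$$\ell_j\le n+1-j,\qquad j=1,\dots,p\le n. \tag{3.1}$$

*(b) Suppose the intersection of their cones is $\{0\}$. Then they can be replaced by initial segments so that this remains true and*

$$p\le2n,\qquad\sum_{j=1}^p\ell_j\le\Big\lfloor\frac{(4n+3)^2}{24}\Big\rfloor. \tag{3.2}$$

*Proof.* Call $d$ *forbidden* if $g'd<0$ in case (a), and if $d\ne0$ in case (b). Delete last steps for as long as the intersection contains no forbidden vector. Let $\Lambda_1,\dots,\Lambda_p$ be the remaining ladders, and let $V_j^*$ be the last subspace of $\Lambda_j^-$. For each $j$ there is a forbidden vector $d_j$ with

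$$d_j\in C(\Lambda_j^-),\qquad d_j\in C(\Lambda_i)\quad(i\ne j).$$

Put $S_\ell=\{j:\ \ell_j\ge\ell\}$, $1\le\ell\le n$. We first show that

$$\dim\operatorname{span}\{d_j:\ j\in S_\ell\}\le n+1-\ell. \tag{3.3}$$

Assume $S_\ell\ne\emptyset$ and let $\bar d=\sum_{j\in S_\ell}d_j$. This vector lies in $C(\Lambda_i)$ for $i\notin S_\ell$ and in $C(\Lambda_i^-)$ for $i\in S_\ell$. It is either forbidden or zero.

If it is forbidden, it lies outside $C(\Lambda_i)$ for some $i\in S_\ell$, and then $\bar d\in V_i^*$ by (2.2). If it is zero, then $\bar d\in V_i^*$ for every $i\in S_\ell$. In both cases Lemma 2.1, applied to $\Lambda_i^-$, gives $d_j\in V_i^*$ for all $j\in S_\ell$. Since $\dim V_i^*\le n+1-\ell$, this proves (3.3).

Next consider a linear relation $\sum_j\gamma_jd_j=0$, and put

$$z=\sum_{\gamma_j>0}\gamma_jd_j=\sum_{\gamma_j<0}|\gamma_j|d_j. \tag{3.4}$$

For each $i$, one of the two sums omits $d_i$. Hence $z$ lies in all the cones and is not forbidden.

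*Case (a).* A nonempty sum in (3.4) would give $g'z<0$. So the vectors $d_j$ are linearly independent, and (3.3) gives $|S_\ell|\le n+1-\ell$. Numbering the ladders by decreasing length, we get $j\le|S_{\ell_j}|\le n+1-\ell_j$, which is (3.1).

*Case (b).* Here $z=0$, so the positive part of every relation is again a relation. Consequently, a nonzero relation of minimal support has coefficients of one sign, which we take to be positive.

Two different minimal supports are disjoint. To see this, suppose that such relations $\gamma$ and $\gamma^*$ both involve $j$. The positive part of $\gamma/\gamma_j-\gamma^*/\gamma_j^*$ would then be a nonzero relation with support strictly inside that of $\gamma$.

Relations of minimal support span all relations. The dimension $\kappa$ of the space of relations is therefore the number of minimal supports. Each support has at least two elements, since $d_j\ne0$. Hence the vectors occurring in these supports span a space of dimension at least $\kappa$.

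Each of these vectors occurs in a positive combination that equals zero. By Lemma 2.1, they all lie in $V_i^*$ for every $i$. With $L=\max_j\ell_j$ we obtain $\kappa\le n+1-L$. Together with (3.3), this gives

$$|S_\ell|\le(n+1-\ell)+(n+1-L),\qquad\ell=1,\dots,L.$$

In particular, $p=|S_1|\le2n$. Summing over $\ell$,

$$\sum_j\ell_j\le\frac{L(4n+3-3L)}2=\frac{(4n+3)^2-(4n+3-6L)^2}{24}, \tag{3.5}$$

and (3.2) follows. ∎

**Proposition 3.1** *Let $\mathcal L$ describe $D$.*

*(a) The inequality $g'd\ge0$ holds on $D$ if and only if there are initial segments of members of $\mathcal L$ that satisfy (3.1) and have a multiplier chain supporting $g$.*

*(b) The equality $D=\{0\}$ holds if and only if there are initial segments that satisfy (3.2) and have a chain with $W_r=\{0\}$.*

*Proof.* Sufficiency follows from (2.6). For necessity, Lemma 2.2 and (2.6) give a finite subfamily to which Lemma 3.1 applies. The shortened family describes the intersection of its own cones. A second application of Lemma 2.2 gives the required chain. ∎

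### 3.2 Explicit Optimality Criteria for one-dimensional index sets

Lemma 2.3 and Proposition 3.1(a) yield our main result.

**Theorem 3.1 [Explicit Optimality Criterion]** *Let Assumption 2.1 hold. A feasible point $x^0$ is optimal in (2.1) if and only if there exist active indices $t_1,\dots,t_p$, $0\le p\le n$, and initial segments $\Lambda_j$ of $\Lambda_{t_j}$ such that:*

1. *$\Lambda_j$ contains at most the first $n+1-j$ essential derivatives at $t_j$;*
2. *$\Lambda_1,\dots,\Lambda_p$ have a multiplier chain (2.4) that satisfies (2.5) with $g=\nabla c(x^0)$.*

*In particular, the certificate consists of at most $n+1$ multiplier equations and uses at most $n(n+1)/2$ essential derivatives.*

Suppose now that $c$ is analytic as well. Let $\Lambda_c$ be the ladder with the single step

$$a_1=\nabla c(x^0),\qquad V_1=\{d:\ c(x^0+rd)=c(x^0)\ \ \forall r\in\mathbb R\}.$$

If $c$ is constant, $\Lambda_c$ has no step.

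**Theorem 3.2** *Let Assumption 2.1 hold and let $c$ be real analytic. A feasible point $x^0$ is the unique optimal solution of (2.1) if and only if at most $2n$ initial segments of the ladders $\Lambda_c$ and $\Lambda_t$, $t\in T$, of total length at most $\lfloor(4n+3)^2/24\rfloor$, have a multiplier chain with $W_r=\{0\}$.*

*Proof.* Add to $T$ a new interval on which the constraint function is $c(x)-c(x^0)$. Every new index has the ladder $\Lambda_c$. The point $x^0$ is the unique optimal solution exactly when the enlarged system has no nonzero feasible direction at $x^0$. Apply Lemma 2.3 and Proposition 3.1(b). ∎

For linear constraints we can bound the orders of the derivatives themselves.

**Corollary 3.1** *Let Assumption 2.1 hold with $f(x,t)=a(t)'x-b(t)$. On each interval of $T$, take the Wronskian of a basis of the space spanned by the components of $a$, and let $w(t)$ be the order of its zero at $t$. Then Theorem 3.1 uses at $t_j$ only derivatives of orders*

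$$s\le n-j+w(t_j).$$

*If these Wronskians have no zeros, it uses at most $n(n+1)/2$ vectors $a^{(s)}(t_j)$ altogether, whatever the immobility orders are.*

*Proof.* Let $\sigma_1<\sigma_2<\dots$ be the orders at which $a^{(s)}(t)$ is independent of its predecessors. These are the vanishing orders at $t$ of the nonzero functions in the space. The classical formula $w(t)=\sum_i(\sigma_i-i+1)$ has nonnegative terms, so $\sigma_i\le i-1+w(t)$. Theorem 3.1 uses only $i\le n+1-j$. ∎

**Example 3.1** Consider the following modification of [12, Example 3.1]:

$$-4x_1+x_2+3x_3+x_4+\tfrac12|x|^2\longrightarrow\min,$$
$$\text{s.t. }-t^2x_1+tx_2+x_3\sin t+x_4^4\le0,\quad t\in[-1,2].$$

At $x^0=(4,1,-1,0)'$ the only active index is $t=0$. There $k=2$, $f_0=x_4^4$ and $f_1=x_2+x_3$. Both orders are essential and $a_1=a_2=0$. The subspaces

$$W_1=\{d:\ d_4=0\},\qquad W_2=\{d:\ d_4=0,\ d_2+d_3=0\}$$

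form a multiplier chain. Since $\nabla c(x^0)=(0,2,2,1)'\in W_2^\perp$, the point $x^0$ is optimal.

### 3.3 Explicit Optimality Criteria for arbitrary index sets

We now drop Assumption 2.1. Let $B$ be the closed unit ball around $x^0$. A *cut* is a pair $(\xi,\sigma)$ with

$$\xi\in\partial_xf(y,t),\qquad\sigma=-f(y,t)-\xi'(x^0-y),\qquad y\in B,\ t\in T.$$

Convexity gives $\sigma\ge0$. Every feasible $x$ satisfies $\xi'(x-x^0)\le\sigma$ for all cuts. Conversely, a point $x\in B$ that satisfies these inequalities is feasible, as the choice $y=x$ shows.

**Definition 3.1** Linearly independent vectors $a_1,\dots,a_\ell$ form an *active flag* if some sequence of cuts satisfies

$$\xi_k=\sum_{i=1}^\ell\rho_{ik}a_i+o(\rho_{\ell k}),\qquad\sigma_k=o(\rho_{\ell k})\qquad(k\to\infty),$$

where $\rho_{ik}>0$ and $\rho_{i+1,k}=o(\rho_{ik})$. We regard the flag as a ladder with $V_i=\{a_1,\dots,a_i\}^\perp$.

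For analytic data, an analytic arc $(y(\tau),t(\tau))\in B\times T$, $0\le\tau<\varepsilon$, gives analytic cuts $(\xi(\tau),\sigma(\tau))$. Keep those Taylor coefficients of $\xi(\tau)$ that are independent of their predecessors and have order less than the vanishing order of $\sigma(\tau)$. They form an active flag. We call it and its initial segments *Taylor flags*.

**Theorem 3.3** *Let $T$ be any set, let $c$ and $f(\cdot,t)$ be finite convex functions on $\mathbb R^n$, and let $x^0\in X$.*

*(a) The point $x^0$ is optimal if and only if there are active flags that satisfy (3.1) and have a multiplier chain supporting some $g\in\partial c(x^0)$.*

*(b) It is the unique optimal solution if and only if the system enlarged by $c(x)\le c(x^0)$ has active flags that satisfy (3.2) and have a chain with $W_r=\{0\}$.*

*(c) Suppose $T\subset\mathbb R^m$ is compact and subanalytic, $f$ is real analytic near $\mathbb R^n\times T$ and, in case (b), $c$ is real analytic. Then Taylor flags suffice.*

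*Proof.* Initial segments of active flags are active flags. By Proposition 3.1, it is enough to show that the active flags, or in (c) the Taylor flags, describe $D(x^0)$.

Let $x^0+z\in X$. If the first nonzero number among the $a_i'z$ were positive, then $\xi_k'z>\sigma_k$ for large $k$, which is impossible. Hence $D(x^0)$ lies in the cone of every active flag.

Fix $W$ and write $P=P_W$. Let $A_W$ be the set of vectors $a$ such that $(a,0)$ lies in the closure of

$$\{(P\xi/|P\xi|,\ \sigma/|P\xi|):\ (\xi,\sigma)\text{ is a cut},\ P\xi\ne0\}.$$

This set is compact.

Let $d\in W\setminus D(x^0)$. For large $k$ the point $x^0+d/k$ violates a cut, so $\xi_k'd>k\sigma_k\ge0$. Hence $P\xi_k\ne0$ and $\sigma_k/|P\xi_k|\le|d|/k$. Any limit point $a$ of $P\xi_k/|P\xi_k|$ lies in $A_W$ and satisfies $a'd\ge0$. This proves property 2 of Definition 2.3.

To prove property 1, take $a\in A_W$ and a corresponding sequence of cuts. Along a subsequence we can write $\xi_k=\sum_i\rho_{ik}a_i$, with orthonormal $a_i$, $\rho_{ik}>0$ and $\rho_{i+1,k}=o(\rho_{ik})$. To obtain this, take a limit $a_1$ of $\xi_k/|\xi_k|$, subtract the projection on $a_1$, and repeat with the remainder until it vanishes.

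Let $\ell$ be the first index with $Pa_\ell\ne0$. Then $P\xi_k=\rho_{\ell k}(Pa_\ell+o(1))$, and therefore $\sigma_k=o(\rho_{\ell k})$. Thus $a_1,\dots,a_\ell$ is an active flag. Its leading vector on $W$ is $a_\ell$, and $a=Pa_\ell/|Pa_\ell|$.

For (c) we use the curve selection lemma [9]: if $z$ lies in the closure of a subanalytic set $S$, there is an analytic arc $\gamma$ with $\gamma(0)=z$ and $\gamma(\tau)\in S$ for small $\tau>0$. We apply it to the bounded subanalytic set of all points

$$(y,\ t,\ P\xi/|P\xi|,\ \sigma/|P\xi|),\qquad(y,t)\in B\times T,\quad P\xi\ne0,\quad\sigma\le|P\xi|.$$

For $a\in A_W$ this gives an arc along which $P\xi/|P\xi|\to a$ and $\sigma/|P\xi|\to0$.

Consider the first Taylor coefficient of $\xi(\tau)$ with a nonzero projection on $W$. It is independent of its predecessors, its order is less than that of $\sigma(\tau)$, and its projection is a positive multiple of $a$. It is therefore the leading vector on $W$ of a Taylor flag, as property 1 requires. ∎

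### 3.4 Sharpness of the bounds

The lower bounds apply to any test that reads finitely many derivatives of $\nabla_xf$, whether or not it has the form of a multiplier rule.

**Theorem 3.4** *For each $n\ge1$ there are two problems (2.1) on an interval, with $f(x,t)=a(t)'x-b(t)$, polynomial $a$ and $b$, and $x^0=0$. Each comes with a set $E$ of pairs $(t,s)$, where $s$ is an essential order at an interior index $t$, and:*

*(a) in the first problem $c$ is linear, $x^0$ is optimal, and $E$ has $n(n+1)/2$ elements, of which $n,n-1,\dots,1$ belong to $n$ different indices;*

*(b) in the second problem $c=0$, $x^0$ is the unique optimal solution, and $|E|=\lfloor(4n+3)^2/24\rfloor$.*

*Let $Q$ be any finite set of pairs with $E\not\subset Q$. Then there is a polynomial $\tilde a$ with $\tilde a^{(s)}(t)=a^{(s)}(t)$ for all $(t,s)\in Q$ such that, after $a$ is replaced by $\tilde a$, the point $x^0$ is feasible but is not optimal in case (a), and is not the unique optimal solution in case (b).*

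*Proof.* Let $e_i$ be the coordinate vectors. We write a ladder as a list of independent vectors, with $V_i$ as in Definition 3.1. To each ladder we assign a *witness*: a vector that is orthogonal to all its vectors except the last, and lies in the cones of all the other ladders.

For (a), put $c(x)=-x_n$ and take the ladders

$$(e_1,\dots,e_{j-1},-e_j),\quad1\le j<n,\qquad\text{and}\qquad(e_1,\dots,e_n).$$

Let $d$ lie in all their cones. If the first nonzero coordinate of $d$ had an index $j<n$, the $j$-th ladder would make it positive and the last ladder would make it negative. Hence $d_1=\dots=d_{n-1}=0$ and $d_n\le0$. The witnesses are $e_n-e_j$ for $j<n$, and $e_n$. The objective decreases along each of them.

For (b), choose $L\in\{1,\dots,n\}$ with $|4n+3-6L|\le3$, and take the ladders

$$(e_1,\dots,e_{j-1},-e_j),\quad1\le j<L,\qquad\text{and}\qquad(e_1,\dots,e_{L-1},\pm e_k),\quad L\le k\le n.$$

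The same argument shows that their cones meet only in $0$. The witnesses are $-e_j$ and $\pm e_k$. The total length is

$$\frac{L(L-1)}2+2L(n+1-L)=\frac{L(4n+3-3L)}2.$$

By the identity in (3.5), this integer is within $9/24$ of $(4n+3)^2/24$ and does not exceed it. So it equals $\lfloor(4n+3)^2/24\rfloor$.

In either case, write the ladders as $(a_{j1},\dots,a_{j\ell_j})$ and choose distinct interior points $t_j$ of an interval. Put $b(t)=\prod_j(t-t_j)^{2\ell_j}$. By Hermite interpolation, choose $a$ with

$$a(t_j+\tau)=\sum_{i=1}^{\ell_j}a_{ji}\tau^{2i-2}+O(\tau^{2\ell_j}).$$

The active indices at $x^0=0$ are the $t_j$, and $\Lambda_{t_j}$ is the $j$-th ladder. Lemma 2.3 gives the asserted optimality and uniqueness. Let $E$ consist of the pairs $(t_j,2i-2)$, $1\le i\le\ell_j$.

Suppose $(t_j,2i-2)\notin Q$, and let $d$ be the witness of the $j$-th ladder. Choose $\tilde a$ whose Taylor coefficient of order $2i-2$ at $t_j$ is $-d$. Require all its other coefficients of order less than $2\ell_h$ at each $t_h$, and all coefficients listed in $Q$, to agree with those of $a$.

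The first nonzero Taylor coefficient of $\tilde a(\cdot)'d$ at $t_j$ is then negative and has even order. The ladders at the other active indices are unchanged. By Lemma 2.3, $d$ is a feasible direction in the modified problem. ∎

**Remark 3.1** The same ladders can be placed at the left endpoints of disjoint intervals. Extend each ladder to a basis $a_{j1},\dots,a_{jn}$ and put

$$f(x,t_j+\tau)=\sum_{i=1}^n\tau^{i-1}a_{ji}'x-\tau^{\ell_j},\qquad0\le\tau\le1.$$

The Wronskians are then nonzero constants, and the proof above applies to the pairs $(t_j,i-1)$, $i\le\ell_j$. So the total $n(n+1)/2$ in Corollary 3.1 is sharp under Assumption 2.1.

## 4 Comparison with other optimality conditions for SIP problems

**The criterion for linear constraints.** Let $f$ be linear in $x$ and, as in [12], let $T$ be an interval whose endpoints are not immobile. Consider a chain from Theorem 3.1.

By (2.6), $X-x^0\subset W_r$. Hence $W_r\subset U_s$ at $t_j$ implies $s\le q(t_j)+1$. The subspace $W_r$ is an intersection of such subspaces $U_s$, so $W_r^\perp$ is spanned by gradients of orders at most $q(t_j)$. The leading steps on $W_r$ have orders at most $q(t_j)+1$, and the corresponding derivatives vanish at $x^0$. Thus (2.5) is an equation of the form (1.1).

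Theorem 3.1 therefore contains the multiplier rule of [12, Theorem 3.6]. The earlier equations (2.4) justify its sign-free multipliers, so the immobility orders are not needed as input. If those orders are given, Carathéodory's theorem reduces (1.1) to $n$ nonzero multipliers. Theorem 3.4 shows that this count leaves out most of the derivatives needed in the worst case.

**Conditions for nonlinear constraints.** For analytic data, the condition of Theorem 3.1 is necessary. It therefore holds whenever one of the sufficient conditions of [12, Theorems 3.4 and 3.5] does.

The converse fails in Example 3.1. There $\nabla_xf(x^0,0)=0$ and $\nabla c(x^0)\ne0$, so the first order condition of [12] is violated. In the second order condition, stationarity forces the multiplier of $c$ to vanish. The Hessian of the Lagrangian is then zero, while $e_1$ is a nonzero critical direction.

The later conditions in [11, 13, 14] are formulated through immobile indices and their orders. The closest of them is the criterion of Kostyukova and Kulagina [11] for faithfully convex constraints on polyhedral index sets. We do not claim as new the mere existence of a criterion for such constraints.

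**Sources of the method.** Several ingredients come from earlier work.

- Directions of constancy were used in SIP by Ben-Tal, Kerzner and Zlobec [2].
- Testing feasible directions of analytic linear systems by successive derivatives goes back to Anderson and Lewis [1]; see also [8].
- The cones of active flags are lexicographic half-spaces [17].
- Lemma 2.2 is a facial reduction argument in the sense of Borwein and Wolkowicz [5]. Certificates formed by chains of equations appear in [16].
- Helly-type reductions of SIP problems to few indices appear in [3, 4].
- Step (3.4) is Radon's argument, and the structure of the relations in case (b) is familiar from the theory of positive bases [18].

For a finite family of ladders, the theorems of Helly and Steinitz [7] suggest $n$ and $2n$ ladders. Each ladder has at most $n$ steps, so this count gives $n^2$ and $2n^2$ steps. The additional ingredient here is (3.3): the witnesses of all long ladders lie in one small subspace. We have not found the resulting bounds (3.1) and (3.2) in the literature.

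**Conditions for arbitrary convex constraints.** Sequential multiplier rules [10, 19] and formulas for normal cones to sublevel sets of suprema [6] also avoid constraint qualifications. Theorem 3.3 likewise involves limits, but only in the definition of the flags. Once these are given, the certificate is a finite system of exact linear equations, and its worst-case size is known.

## 5 Conclusion

For analytic convex constraints on finitely many intervals, optimality has a certificate that uses no immobility orders and at most $n(n+1)/2$ essential derivatives. With an analytic objective, unique optimality has one with at most $\lfloor(4n+3)^2/24\rfloor$. Both numbers are exact for every $n$. With active flags in place of derivatives, they remain valid for all convex SIP problems with finite-valued functions on $\mathbb R^n$.

The counts concern essential derivatives. Recognizing these may require inspecting inessential ones, and Corollary 3.1 bounds that additional work only for linear constraints. For nonlinear constraints, each essential derivative enters through its subspace of constancy as well as its gradient. For multidimensional index sets, we bound the number of Taylor coefficients but not their orders.
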